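# When High-Order Control Dynamics Collapse the Safe Set of Linear-Gain Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input constraints can be enforced with control barrier functions by generating the control from auxiliary control dynamics and imposing a higher-order barrier chain on each state and input constraint. We ask how the set of states that this construction can keep safe depends on the relative degree $N$ of the control dynamics. The input constraints are affine, and the chains use linear class-$\mathcal K$ functions with slopes at most $a$. For linear plants with affine constraints, $N$ acts as a prediction horizon. For nonlinear plants, we show that raising $N$ can instead destroy the safe set. First, for fixed $a$, its volume tends to zero for every nonlinear, fully actuated, revolute-joint manipulator with joint and torque limits. Next, we consider $\ddot q=F(q)+u$ with meromorphic $F$, position and input limits, and enough input authority to hold every safe position. The set collapses to the rest states for every $a$ unless $F$ is entire with maximum modulus $\exp O(\log^2 r)$, and this condition is exact. Finally, for the pendulum $F=\sin$, the largest certifiable speed is of order $\min\{1,\lambda\}$, where $\lambda=a\log^2N/N$. The set converges to the rest states if and only if $\lambda\to0$, and to the viability kernel if and only if $\lambda\to\infty$.

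## I. Introduction

Control barrier functions (CBFs) turn state constraints into pointwise conditions on the control [2]. A constraint with high relative degree is handled by a chain of functions, each obtained by differentiating the previous one and adding a class-$\mathcal K$ term [3], [4].

Actuator limits are a central difficulty for these methods. One approach is to make the control the output of auxiliary dynamics, so that input limits become state constraints [5], [6]. Rabiee and Hoagg [1] allow general control dynamics, merge all of the resulting chains with a soft minimum, and obtain a closed-form safe control. The relative degree of the control dynamics is a free parameter. They recommend keeping it low to limit lag, propose raising it to constrain derivatives of the input, and leave the design of the control dynamics open.

Several properties of barrier chains of fixed length are known. For example, [8] expands a chain with linear class-$\mathcal K$ functions and derives the lower bound that it imposes on the constraint function. It is noted in [6] that higher relative degree makes feasibility harder to arrange. In [9], a natural constraint is shown to admit no valid chain, and [10] gives topological obstructions to the existence of a CBF. Chains longer than the relative degree of the plant are used in [7], where the input is eliminated at each step. However, these works do not determine what happens to the safe set as the control dynamics lengthen the chains. To our knowledge, this question has not been posed.

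This article addresses the question for affine input constraints and linear class-$\mathcal K$ functions, which is the setting of all simulations in [1]. Let $N$ be the relative degree of the control dynamics, and let $a$ bound the slopes. Section III defines a set $\mathcal V(N,a)$ containing every plant state that any such design can keep in its barrier set for all time. For a linear plant with affine constraints, the chains can implement a prediction over a horizon of about $N/a$. Thus, one might expect a large $N$ to be beneficial.

Section IV shows that, as $N\to\infty$ with $a$ fixed, the input and the constraint functions must become entire functions of exponential type in time. Nonlinear dynamics can be incompatible with this requirement. For every nonlinear, fully actuated, revolute-joint manipulator with joint and torque limits, the volume of $\mathcal V(N,a)$ tends to zero. For the ground robot of [1], the certifiable speed tends to zero if the obstacle centers are not collinear and the obstacles are $p$-norm balls with even $p\ge4$.

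Section V considers $\ddot q=F(q)+u$ with position and input limits, where the input can hold every safe position. It determines exactly which meromorphic $F$ avoid collapse. Every polynomial does, whereas $\sin q$, $\tanh q$, and $1/(1+q^2)$ do not.

Section VI presents the main result. For the pendulum in the same setting, and for all $N\ge2$ and $a>0$, the largest speed in $\mathcal V(N,a)$ is within constant factors of
$$\min\Big\{1,\ \frac{a\log^2N}{N}\Big\}.$$
Hence, retaining a fixed speed with $N/a=T$ requires $N\ge e^{c\sqrt T}$. For polynomial $F$, an order proportional to $T$ suffices.

The qualitative results use classical theorems on entire functions, which are stated in Section III. The upper bound for the pendulum adapts the minimum-modulus and logarithmic-derivative arguments of Cartan and Nevanlinna to finitely many derivatives.

## II. Notation

For $a>0$, define
$$E\triangleq1+\frac1a\frac{\mathrm d}{\mathrm dt}.$$
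Since $\mathrm d/\mathrm dt=a(E-1)$, it follows that at any one time,
$$\|E^ky\|\le B\ \text{ for } 0\le k\le n\quad\Longrightarrow\quad\|y^{(k)}\|\le(2a)^kB\ \text{ for } 0\le k\le n.\tag{1}$$

For an entire function $F$, let $M(r,F)\triangleq\max_{|z|\le r}|F(z)|$. The function has *exponential type* if $M(r,F)\le Ce^{Cr}$ for some $C$. This class is closed under sums, products, differentiation, and integration. A function of time is called entire if it extends to an entire function.

The closure of a set is denoted by $\operatorname{cl}$, and convergence of sets is in the Hausdorff distance. The positive constants $c$ and $C$ can change from line to line.

## III. Problem Formulation

Consider
$$\dot x=f(x)+g(x)u,\tag{2}$$
with the closed safe set $\mathcal S_{\rm s}\triangleq\{x: h_j(x)\ge0,\ j=1,\dots,\ell\}$ and the admissible controls $\mathcal U\triangleq\{u\in\mathbb R^m:\phi_\kappa(u)\ge0,\ \kappa=1,\dots,\ell_u\}$. The following assumptions hold throughout:

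- **(A1)** The functions $f$, $g$, and $h_j$ are smooth on a neighborhood of $\mathcal S_{\rm s}$. There is a positive integer $d_j$ such that $L_gL_f^ih_j=0$ on that neighborhood for $0\le i\le d_j-2$.
- **(A2)** Each $\phi_\kappa$ is affine and nonconstant, and $\mathcal U$ is compact.

We recall the construction of [1, Sec. VI]. The control is generated by smooth control dynamics
$$\dot x_{\rm c}=f_{\rm c}(x_{\rm c})+g_{\rm c}(x_{\rm c})\hat u,\qquad u=h_{\rm c}(x_{\rm c}),$$
which have relative degree $N$ from the surrogate control $\hat u$ to $u$. The cascade with (2) is written as $\dot{\hat x}=\hat f(\hat x)+\hat g(\hat x)\hat u$, where $\hat x=(x,x_{\rm c})$.

Let $\hat b_{\hat\jmath,0}$ range over the functions $h_j(x)$ and $\phi_\kappa(h_{\rm c}(x_{\rm c}))$. Let $\hat d_{\hat\jmath}$ equal $d_j+N$ for the former and $N$ for the latter. For $0\le i\le\hat d_{\hat\jmath}-2$, define
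$$\hat b_{\hat\jmath,i+1}\triangleq L_{\hat f}\hat b_{\hat\jmath,i}+a_{\hat\jmath,i}\hat b_{\hat\jmath,i},\qquad 0<a_{\hat\jmath,i}\le a.\tag{3}$$
For $\rho>0$, define
$$\hat h\triangleq-\frac1\rho\log\sum_{\hat\jmath}\exp\big(-\rho\,\hat b_{\hat\jmath,\hat d_{\hat\jmath}-1}\big),$$
and let $\hat{\mathcal S}$ be the set where $\hat h$ and all $\hat b_{\hat\jmath,i}$ are nonnegative. We call these choices a *design of order $N$ with gain bound $a$*. The closed-form control of [1, Cor. 3] makes $\hat{\mathcal S}$ forward invariant under the hypothesis
$$\hat h(\hat x)=0\ \text{ and }\ L_{\hat f}\hat h(\hat x)\le0\quad\Longrightarrow\quad L_{\hat g}\hat h(\hat x)\ne0.\tag{4}$$

### A. Preliminary Definitions and Results

**Definition 1.** An *$(N,a)$-trajectory* is a solution $(x,u)$ of (2) on $[0,\infty)$, with $u\in C^{N-1}$, such that for all $t\ge0$, $j$, and $\kappa$,
$$E^k[h_j(x(t))]\ge0\ \ (0\le k<N+d_j),\qquad E^k[\phi_\kappa(u(t))]\ge0\ \ (0\le k<N).\tag{5}$$
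The value $N=\infty$ is allowed. The *certifiable set* $\mathcal V(N,a)$ is the set of initial states of these trajectories.

The sets $\mathcal V(N,a)$ are nonincreasing in $N$, and an $(N,a)$-trajectory remains in $\mathcal V(N,a)$. The next result relates Definition 1 to the designs above.

**Proposition 1.** The following statements hold:

(a) For every design of order $N$ with gain bound $a$ and every surrogate control, (5) holds at each time when $\hat x(t)\in\hat{\mathcal S}$. In particular, if $\hat x(t)\in\hat{\mathcal S}$ for all $t\ge0$, then $x(t)\in\mathcal V(N,a)$ for all $t\ge0$.

(b) Assume that a smooth $(N,a)$-trajectory satisfies (5) with a uniform positive margin. Consider the design with control dynamics $E^Nu=\hat u$, all gains equal to $a$, and sufficiently large $\rho$. Then, the trajectory is generated by a solution of the cascade that remains in $\hat{\mathcal S}$.

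*Proof.* To prove (a), fix $\hat\jmath$ and let $y(t)\triangleq\hat b_{\hat\jmath,0}(\hat x(t))$. The derivatives of $y$ of order less than $\hat d_{\hat\jmath}$ do not involve $\hat u$. Thus, (3) implies that along solutions,
$$aE\,\hat b_{\hat\jmath,i}=\hat b_{\hat\jmath,i+1}+(a-a_{\hat\jmath,i})\hat b_{\hat\jmath,i}.$$
By induction, $E^ky$ is a nonnegative combination of $\hat b_{\hat\jmath,0},\dots,\hat b_{\hat\jmath,k}$ for $k<\hat d_{\hat\jmath}$, which confirms (a).

To prove (b), use the controller state $(u,Eu,\dots,E^{N-1}u)$. Then, $\hat b_{\hat\jmath,i}=a^iE^iy$ has a positive lower bound. Furthermore, $\hat h$ is within $\rho^{-1}\log(\ell+\ell_u)$ of the smallest $\hat b_{\hat\jmath,\hat d_{\hat\jmath}-1}$. ∎

Thus, an upper bound on $\mathcal V(N,a)$ applies to every choice of control dynamics, soft-minimum parameter, and surrogate control. It also applies if the same chains are imposed as separate constraints.

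The following classical facts are needed.

- **(F1)** (Bernstein [13, Ch. IV]) If a function and all of its derivatives are nonnegative on $[0,\infty)$, then it equals its Maclaurin series there.
- **(F2)** (Borel [14, Thm. 1.51]) Let $c_1,\dots,c_n$ have exponential type, and let $g_1,\dots,g_n$ be entire. If no $g_k-g_l$ with $k\ne l$ is a polynomial and $\sum_kc_ke^{g_k}\equiv0$, then every $c_k\equiv0$.
- **(F3)** (See [15]) If $p\ge4$ is an integer and $X$ and $Y$ are meromorphic on $\mathbb C$ with $X^p+Y^p=1$, then $X$ and $Y$ are constant.
- **(F4)** (Pólya [16], Clunie [17]) If $F$ and $q$ are entire and $q(0)=0$, then $M(r,F\circ q)\ge M\big(\tfrac18M(r/2,q),F\big)$.
- **(F5)** (Bernstein [18, Ch. 11]) If $G$ is entire and $|G(z)|\le Be^{\sigma|\operatorname{Im}z|}$, then $|G'(z)|\le\sigma Be^{\sigma|\operatorname{Im}z|}$.
- **(F6)** (Markov [19, Ch. 5]) On an interval of length $L$, a real polynomial $P$ of degree at most $\nu$ satisfies $\max|P'|\le(2\nu^2/L)\max|P|$.

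### B. Order as a Prediction Horizon

The following example shows why a large order is attractive.

**Example 1.** Let $\dot x=A_{\rm p}x+B_{\rm p}u$, and let each $h_j$ be affine. Suppose that a design of order one with control dynamics $Eu=\hat u$ satisfies (4), and denote its barrier function and set by $\hat h_{(1)}$ and $\hat{\mathcal S}_{(1)}$.

Form a design of order $N$ by using $E^Nu=\hat u$, inserting $N-1$ gains equal to $a$ at the start of each chain, and dividing $\rho$ by $a^{N-1}$. The signals $x_k\triangleq E^kx$ and $u_k\triangleq E^ku$ satisfy
$$x_{k+1}=x_k+a^{-1}(A_{\rm p}x_k+B_{\rm p}u_k),$$
which is the Euler auxiliary system of [12].

The pair $(x_{N-1},u_{N-1})$ obeys the order-one cascade, and $\hat h=a^{N-1}\hat h_{(1)}(x_{N-1},u_{N-1})$. Hence, (4) holds for every $N$. Moreover, $\hat x\in\hat{\mathcal S}$ if and only if $(x_k,u_k)\in\mathcal S_{\rm s}\times\mathcal U$ for $k<N-1$ and $(x_{N-1},u_{N-1})\in\hat{\mathcal S}_{(1)}$. This is the feasible set of a predictive controller with step $1/a$, horizon $(N-1)/a$, and terminal set $\hat{\mathcal S}_{(1)}$. △

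The objective is to determine how $\mathcal V(N,a)$ behaves for large $N$ when the plant is not linear.

## IV. Barrier Chains of Infinite Order

This section identifies the trajectories that survive as $N\to\infty$ with $a$ fixed. We make the following assumption:

- **(A3)** The functions $f$, $g$, and $h_j$ are bounded on $\mathcal V(1,a)$.

**Theorem 1.** Assume that (A3) is satisfied. Then, the following hold:

(a) $\bigcap_N\operatorname{cl}\mathcal V(N,a)=\mathcal V(\infty,a)$.

(b) Along each $(\infty,a)$-trajectory, $u(t)$ and $h_j(x(t))$ are entire functions of exponential type.

*Proof.* Since $\phi_\kappa$ is affine, (5) implies that $E^ku(t)\in\mathcal U$ for $k<N$. Thus, (1) yields
$$\|u^{(k)}(t)\|\le(2a)^k\max_{w\in\mathcal U}\|w\|,\qquad k<N.\tag{6}$$

To prove (a), let $x_0$ belong to the intersection, and choose $(N,a)$-trajectories whose initial states converge to $x_0$ as $N\to\infty$. By (A3), $\dot x$ is uniformly bounded. Hence, on each bounded time interval, the trajectories remain in one compact subset of $\mathcal S_{\rm s}$.

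Differentiating (2) and using (6) bounds each fixed derivative of $x$ and $u$ on that interval for all large $N$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly with all derivatives. Its limit satisfies (2) and every inequality in (5), so $x_0\in\mathcal V(\infty,a)$. The reverse inclusion is immediate.

To prove (b), note that the claim for $u$ follows from (6). Next, $Y(t)\triangleq e^{at}h_j(x(t))$ satisfies $Y^{(k)}=a^ke^{at}E^k[h_j(x)]\ge0$ for all $k$. By (F1), $Y$ is entire with nonnegative Maclaurin coefficients. Therefore, (A3) implies that $|Y(s)|\le Y(|s|)\le Ce^{a|s|}$ for all $s\in\mathbb C$, which confirms (b). ∎

### A. Revolute-Joint Manipulators

Consider the fully actuated system with Lagrangian $\frac12\dot q^{\rm T}J(q)\dot q-V(q)$ and generalized force $u$, where $q\in\mathbb R^m$. We assume that $J(q)$ is positive definite, and that $V$ and the entries of $J$ are trigonometric polynomials. This holds for rigid serial arms with revolute joints under uniform gravity.

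The constraint functions are $\bar q_j\pm q_j$ and $\bar u_j\pm u_j$, where $\bar q_j,\bar u_j>0$. By (1), $|\dot q_j|\le2a\bar q_j$ on $\mathcal V(1,a)$. Thus, $\mathcal V(1,a)$ is bounded and (A3) holds.

**Theorem 2.** For this system and every $a>0$, the following hold:

(a) If $J$ and $V$ are constant, then $\mathcal V(\infty,a)$ contains a neighborhood of the origin.

(b) Otherwise, the volume of $\operatorname{cl}\mathcal V(N,a)$ tends to zero as $N\to\infty$.

*Proof.* To prove (a), note that $Ee^{-at}=0$. Thus, $q(t)=c_0+c_1e^{-at}$ and $u=J\ddot q$ give an $(\infty,a)$-trajectory for all small $c_0,c_1\in\mathbb R^m$.

To prove (b), write the energy as
$$\mathcal E=\tfrac12\dot q^{\rm T}J(q)\dot q+V(q)=\sum_{k\in\Gamma}e_k(\dot q)\,e^{\mathrm ik^{\rm T}q},\tag{7}$$
where $\Gamma\subset\mathbb Z^m$ is finite and contains $0$, and each $e_k$ is a polynomial. By hypothesis, $e_{k_*}$ is a nonzero polynomial for some $k_*\ne0$.

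Along an $(\infty,a)$-trajectory, $q$ and $u$ have exponential type by Theorem 1. Since $\dot{\mathcal E}=\dot q^{\rm T}u$, so does $\mathcal E$.

Suppose that $(k-l)^{\rm T}\dot q(0)\ne0$ for all distinct $k,l\in\Gamma$. Then, each $(k-l)^{\rm T}q$ is nonconstant and bounded on $[0,\infty)$, so it is not a polynomial. Move $\mathcal E$ into the $k=0$ term of (7) and apply (F2). This gives $e_{k_*}(\dot q(t))\equiv0$.

Therefore, in every case, $\dot q(0)$ is a zero of the nonzero polynomial $e_{k_*}(v)\prod_{k\ne l}(k-l)^{\rm T}v$. Hence, $\mathcal V(\infty,a)$ has measure zero. The sets $\operatorname{cl}\mathcal V(N,a)$ are compact and nested, so Theorem 1(a) confirms (b). ∎

### B. Ground Robot Example Revisited

Consider the robot of [1, Examples 1 and 5], which is given by
$$\dot q_{\rm x}=v\cos\theta,\qquad\dot q_{\rm y}=v\sin\theta,\qquad\dot v=u_1,\qquad\dot\theta=u_2,$$
with a box of admissible inputs. The obstacles are described by
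$$h_j=\|(X_j,Y_j)\|_p-c_j,\qquad X_j\triangleq a_{{\rm x},j}(q_{\rm x}-b_{{\rm x},j}),\quad Y_j\triangleq a_{{\rm y},j}(q_{\rm y}-b_{{\rm y},j}),$$
where $a_{{\rm x},j},a_{{\rm y},j},c_j>0$. A wall and speed limits confine $(q_{\rm x},q_{\rm y},v)$ to a bounded set, so (A3) holds. The proof below uses the wall only for this boundedness. Thus, it does not matter that the wall function in [1] is nonsmooth at one position.

**Corollary 1.** Assume that $p\ge4$ is an even integer and the obstacle centers are not collinear. Then, for every $a>0$, the supremum of $|v|$ over $\mathcal V(N,a)$ tends to zero as $N\to\infty$.

*Proof.* After reducing $\theta$ modulo $2\pi$, the states lie in a bounded set. By Theorem 1(a), it suffices to show that $v\equiv0$ along each $(\infty,a)$-trajectory.

By Theorem 1(b), $u$ and $Z_j\triangleq h_j+c_j$ are entire. Integrating the dynamics shows that $v$, $\theta$, $X_j$, and $Y_j$ are entire. Since $X_j^p+Y_j^p=Z_j^p$ and $Z_j(0)>0$, (F3) implies that $X_j/Z_j$ and $Y_j/Z_j$ are constant.

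Thus, for every $j$, the robot remains on a line through the $j$th center. If it visited two distinct points, then the line through them would contain every center, which is a contradiction. ∎

## V. Nonlinearities That Admit Every Order

The remainder of this article considers the scalar plant
$$\ddot q=F(q)+u,\tag{8}$$
with constraint functions $\bar q\pm q$ and $\bar u\pm u$, where $\bar q,\bar u>0$. In this case, (5) becomes
$$|E^kq|\le\bar q\ \ (0\le k\le N+1),\qquad|E^ku|\le\bar u\ \ (0\le k\le N-1).\tag{9}$$
As in Section IV-A, $\mathcal V(1,a)$ is bounded and (A3) holds. We assume that the input can hold every safe position:

- **(A4)** $|F(q)|<\bar u$ for all $q\in[-\bar q,\bar q]$.

Let $\mathcal R\triangleq[-\bar q,\bar q]\times\{0\}$ be the set of rest states. Let $\mathcal K$ be the viability kernel, that is, the set of states from which some measurable input satisfies both constraints for all time. Then,
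$$\mathcal R\subseteq\mathcal V(N,a)\subseteq\mathcal K.$$

To describe $\mathcal K$, define $W(q)\triangleq\int_q^{\bar q}(\bar u-F(s))\,\mathrm ds$, and note that
$$\frac{\mathrm d}{\mathrm dt}\Big[W(q)-\tfrac12\dot q^2\Big]=-\dot q\,(\bar u+u).\tag{10}$$
This derivative is nonpositive while $\dot q>0$, and it is zero under full braking. Since $\dot q$ cannot remain above a positive constant along a safe motion, the half of $\mathcal K$ with $\dot q\ge0$ is given by $|q|\le\bar q$ and $\frac12\dot q^2\le W(q)$. The other half is analogous. In particular, $\mathcal K$ is compact and is the closure of its interior.

### A. A Family of Admissible Trajectories

Let $\mathcal G(B,\sigma)$ be the set of even entire functions $G$ that are real on $\mathbb R$ and satisfy $|G(z)|\le Be^{\sigma|\operatorname{Im}z|}$. Each such $G$ defines a solution of (8) by
$$q(t)=G(\sqrt t),\qquad u=\ddot q-F(q).\tag{11}$$
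The function $q$ is entire because $G$ is even. Its derivative is $(\Lambda G)(\sqrt t)$, where
$$(\Lambda G)(z)\triangleq\frac{G'(z)}{2z}=\frac12\int_0^1G''(sz)\,\mathrm ds.\tag{12}$$
By (F5), $\Lambda$ maps $\mathcal G(B,\sigma)$ into $\mathcal G(\sigma^2B/2,\sigma)$.

The next result shows that strictly safe trajectories of this form start from a dense subset of $\mathcal K$. The proof is in the Appendix.

**Lemma 1.** Assume (A4), and let $x_0\in\mathcal K$ and $\varepsilon>0$. Then, there exist $B,\sigma,\delta>0$ and $G\in\mathcal G(B,\sigma)$ such that (11) starts within $\varepsilon$ of $x_0$ and satisfies $|q|\le\bar q-2\delta$ and $|u|\le\bar u-2\delta$ on $[0,\infty)$.

The following result compares $E^k$ with a time advance of $k/a$. It is a nonlinear counterpart of Example 1.

**Lemma 2.** Let $F$ be entire, let $G\in\mathcal G(B,\sigma)$, and define $\eta\triangleq2\sigma/\sqrt a$. Let $y$ be either $q$ or $u$ in (11). Then, for all $t\ge0$ and $k\ge1$,
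$$|E^ky(t)-y(t+k/a)|\le3B\eta\max_{0\le\xi\le\sqrt k}\xi e^{\eta\xi-\xi^2}\Big[1+\sigma^4+M\big(Be^{\eta\xi},F'\big)\Big].\tag{13}$$

*Proof.* Let $\Phi(\xi)$ denote the bracketed expression. Write $y(s)=Y(\sqrt s)$, where $Y=G$ or $Y=\Lambda^2G-F\circ G$. By (F5),
$$|Y'(z)|\le\sigma Be^{\eta\xi}\Phi(\xi)\quad\text{if }|\operatorname{Im}z|\le2\xi/\sqrt a.\tag{14}$$

Let $\tau\triangleq k/a$. Note that $a^kE^ky(t)$ is the $k$th derivative of $\zeta\mapsto e^{a\zeta}y(t+\zeta)$ at $\zeta=0$, and that $E$ fixes constants. Thus, Cauchy's formula on $|\zeta|=\tau$ yields
$$E^ky(t)-y(t+\tau)=\frac{k!}{2\pi k^k}\int_{-\pi}^{\pi}e^{ke^{\mathrm i\psi}-\mathrm ik\psi}\big[y(t+\tau e^{\mathrm i\psi})-y(t+\tau)\big]\mathrm d\psi.$$

Define $s\triangleq t+\tau e^{\mathrm i\psi}$ and $\xi\triangleq\sqrt k\,|\sin(\psi/2)|$. The exponential factor has modulus $e^{k-2\xi^2}$. Choosing the root with $\operatorname{Re}\sqrt s\ge0$ gives
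$$|\sqrt s-\sqrt{t+\tau}|\le\frac{|s-t-\tau|}{\sqrt{t+\tau}}\le\frac{2\xi}{\sqrt a}.$$
Hence, (14) implies that $|y(s)-y(t+\tau)|\le B\eta\,\xi e^{\eta\xi}\Phi(\xi)$.

Finally, $k!\le e\sqrt k\,(k/e)^k$ and $\xi^2\ge k\psi^2/\pi^2$, so
$$\frac{k!\,e^k}{2\pi k^k}\int_{-\pi}^\pi e^{-\xi^2}\mathrm d\psi\le\frac{e\sqrt\pi}{2}<3.$$
Combining these estimates yields (13). ∎

### B. Classification

The next result relates growth in the complex plane to derivatives at the endpoint of a real interval. The proof is in the Appendix.

**Lemma 3.** Let $y$ be entire and real on $\mathbb R$, let $B,r>0$, and let $\nu$ be a positive integer. Assume that $|y|\le B$ on $[0,r]$ and $M(r,y)\le2^\nu B$. Then, $|y^{(j)}(0)|\le2B(4\nu^2/r)^j$ for $1\le j\le\nu$.

**Theorem 3.** Consider (8), where (A4) is satisfied and $F$ is meromorphic on $\mathbb C$ and is real and finite on $\mathbb R$. Then, the following hold:

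(a) If $F$ is entire and there exists $C$ such that
$$M(r,F)\le\exp(C\log^2r)\quad\text{for all large }r,\tag{15}$$
then $\mathcal V(\infty,a)\to\mathcal K$ as $a\to\infty$.

(b) Otherwise, for every $a>0$, $\mathcal V(\infty,a)=\mathcal R$, and $\mathcal V(N,a)\to\mathcal R$ as $N\to\infty$.

*Proof.* To prove (a), fix a trajectory from Lemma 1. Since $M(r,F')\le M(r+1,F)$, (15) implies that $M(Be^{\eta\xi},F')\le Ce^{C\eta^2\xi^2}$, where $C$ is independent of $\eta$ and $\xi$. Thus, for small $\eta$, the right side of (13) is at most $C\eta$ for all $k$.

For large $a$, this bound is less than $\delta$, so the trajectory satisfies (9) for every $k$. Since $\mathcal K$ is compact, Lemma 1 confirms (a).

To prove (b), suppose that an $(\infty,a)$-trajectory has nonconstant $q$. We show that $F$ is entire and satisfies (15). By Theorem 1, $q$ and $u$ have exponential type. The identity $F\circ q=\ddot q-u$ extends to $\mathbb C$, so $F\circ q$ is entire and has exponential type.

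It follows that $q$ omits every pole of $F$. The poles occur in distinct conjugate pairs, so Picard's theorem implies that there are none.

By translation, assume that $q(0)=0$, which does not affect (15). Let $B$ bound $|q|$ on $[0,\infty)$, and choose $j\ge1$ such that $q^{(j)}(0)\ne0$. Lemma 3 with $\nu=\max\{j,\lceil\log_2(M(r,q)/B)\rceil\}$ gives $\nu\ge c\sqrt r$. Hence, $M(r,q)\ge e^{c\sqrt r}$ for all large $r$.

Therefore, (F4) yields
$$M\big(\tfrac18e^{c\sqrt r},F\big)\le M(r,F\circ q)\le Ce^{Cr}$$
for all large $r$, which implies (15).

Consequently, if the hypothesis of (a) fails, then $\mathcal V(\infty,a)=\mathcal R$. The convergence follows from Theorem 1(a) and compactness. ∎

**Example 2.** Every Taylor polynomial of $\sin q$ that satisfies (A4) falls under Theorem 3(a), whereas $\sin q$ falls under Theorem 3(b). Thus, no such polynomial model, however accurate, predicts the collapse for the pendulum. △

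## VI. A Sharp Threshold for the Pendulum

This section considers $F(q)=\sin q$ and allows $a$ to vary with $N$. Define
$$\lambda\triangleq\frac{a\log^2N}{N}.$$
Unless otherwise stated, constants depend only on $\bar q$ and $\bar u$.

The next result uses (9) at a single time. By Proposition 1(a), it applies at every point of $\hat{\mathcal S}$, whether or not (4) holds. It does not require (A4).

**Proposition 2.** Let $F=\sin$, $N\ge3$, and $a\le N$. Assume that a solution of (8) satisfies (9) at time $t$. Then, either $|\dot q(t)|\le Ca/N$, or
$$|q^{(j)}(t)|\le(C\lambda)^j\quad\text{for }1\le j\le\log N.\tag{16}$$
In both cases, $|\dot q(t)|\le C\lambda$.

*Proof.* Take $t=0$ and define $T\triangleq N/a$. Let $P$ and $Q$ be the Taylor polynomials at $z=0$ of $q(Tz)$ and $\sin q(Tz)$, of degrees $N+1$ and $N-1$, respectively. Since $\sin q=\ddot q-u$ and $a\le N$, it follows from (1) and (9) that their coefficients satisfy
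$$|P_k|\le\bar q\,\frac{(2N)^k}{k!},\qquad|Q_k|\le CN^2\frac{(2N)^k}{k!}.\tag{17}$$
Let $\beta\ge1$ be the absolute constant in Lemma 4 of the Appendix, and define $r\triangleq1/(32e\beta^2)$.

First, we bound $P$ on a real interval. Consider the Szász-type sum [20]
$$S(z)\triangleq e^{-Nz}\sum_{k=0}^{N+1}E^kq(0)\frac{(Nz)^k}{k!}.$$
By (9), $|S|\le\bar q$ on $[0,\infty)$, and the $k$th Maclaurin coefficient of $S$ has modulus at most $\bar q(2N)^k/k!$.

The $k$th derivative of $e^{Nz}q(Tz)$ at zero is $N^kE^kq(0)$. Thus, $P$ is the Taylor polynomial of $S$ of degree $N+1$. For $|z|\le r$, it follows that $|S(z)-P(z)|\le\bar q\,e^N(2r)^{N+2}\le\bar q$. Hence,
$$|P|\le2\bar q\quad\text{on }[0,r].\tag{18}$$

Next, we use the nonlinearity. Define the polynomials
$$\Pi\triangleq1-Q^2,\qquad R\triangleq(P')^2\,\Pi-(Q')^2.$$
Since $Q=\sin P+O(z^N)$, $R$ vanishes to order at least $N-1$ at zero. By (17), $|R(z)|\le CN^6e^{8N|z|}$. Applying the maximum principle to $R(z)/z^{N-1}$ on $|z|\le1/8$ yields
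$$|R(z)|\le CN^6e^N(16r)^{N-1}\le CN^6(2\beta^2)^{-N}\quad\text{for }|z|\le2r.\tag{19}$$

We consider two cases.

*Case 1: $M(r,\Pi)<2^{-N}$.* Since $\Pi=\cos^2P+O(z^N)$ and $N\ge3$, we have $\cos^2P(0)<2^{-N}$ and
$$\Pi''(0)=-2\cos(2P(0))\,P'(0)^2-\sin(2P(0))\,P''(0).$$
Here, $-2\cos(2P(0))\ge1$ and $|\sin(2P(0))|\le2^{1-N/2}$. In addition, $|P''(0)|\le4N^2\bar q$ by (17), and $|\Pi''(0)|\le C$ by Cauchy's estimate. Thus, $|P'(0)|\le C$, which gives $|\dot q(0)|\le Ca/N$.

*Case 2: $M(r,\Pi)\ge2^{-N}$.* Lemma 4 with $n=2N$ gives a circle $|z|=r'$, where $r\le r'\le2r$, on which $|\Pi|\ge(2\beta^2)^{-N}$. This circle is at distance at least $r/(8N)$ from the zeros of $\Pi$, which include those of $1\pm Q$.

Summing over the zeros of $1\pm Q$ shows that $|Q'/(1\pm Q)|\le8N^2/r$ on the circle. Since
$$(P')^2=\frac{Q'}{1-Q}\cdot\frac{Q'}{1+Q}+\frac R\Pi,$$
(19) implies that $|P'|\le CN^3$ on the circle, and thus inside it. Therefore, $M(r,P)\le CN^3$.

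Together with (18), this allows us to apply Lemma 3 with $B=2\bar q$ and an integer $\nu$ such that $\log N\le\nu\le C\log N$. Hence, $|P^{(j)}(0)|\le(C\log^2N)^j$ for $1\le j\le\log N$. Since $P^{(j)}(0)=T^jq^{(j)}(0)$, (16) follows. ∎

The coefficient bound (17) alone permits $P$ to be exponentially large in $N$ on a fixed disc. The sine reduces this to polynomial size, and Markov's inequality then produces the factor $\log^2N$.

The next theorem is the main result. It shows that this factor is exact.

**Theorem 4.** Consider (8), where $F=\sin$ and (A4) is satisfied. Then, the following hold:

(a) There exist $c,C>0$ such that for all $N\ge2$ and $a>0$,
$$c\min\{1,\lambda\}\le\sup\{|\dot q|:(q,\dot q)\in\mathcal V(N,a)\}\le C\min\{1,\lambda\}.$$

(b) Along any sequence of pairs $(N,a)$ with $2\le N<\infty$, $\mathcal V(N,a)\to\mathcal R$ if and only if $\lambda\to0$.

(c) Along any such sequence, $\mathcal V(N,a)\to\mathcal K$ if and only if $\lambda\to\infty$.

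*Proof.* First, we specialize Lemma 2. Assume that $\sigma\le\sqrt\lambda/5$. Then,
$$\eta=\frac{2\sigma}{\sqrt\lambda}\,\frac{\log N}{\sqrt N}\le\frac{2\sigma}{\sqrt\lambda},\qquad\eta\sqrt{N+1}\le\tfrac12\log N.$$
Thus, $e^{\eta\xi}\le1+\xi$ at both endpoints of $[0,\sqrt{N+1}]$, and by convexity on the whole interval. On this interval, $M(Be^{\eta\xi},\cos)\le e^{B(1+\xi)}$. Therefore, (13) yields
$$|E^ky(t)-y(t+k/a)|\le C_B(1+\sigma^4)\frac{\sigma}{\sqrt\lambda},\qquad t\ge0,\quad k\le N+1,\tag{20}$$
where $C_B$ depends only on $B$.

To prove the upper bound in (a), recall that $\mathcal V(N,a)\subseteq\mathcal K$, which is bounded. Hence, it suffices to show that $|\dot q|\le C\lambda$. If $a>N$, then this follows from $\lambda\ge\log^22$. If $N=2$, then it follows from (1). In all other cases, it follows from Proposition 2.

To prove the lower bound, let $B\triangleq\frac14\min\{\bar q,\bar u\}$ and
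$$G(z)\triangleq B\cos\sigma z,\qquad\sigma\triangleq c_0\min\{1,\sqrt\lambda\},$$
where $c_0\in(0,1/5]$ satisfies $2C_Bc_0\le B$. The trajectory (11) has $|q|\le B$ and $|u|\le\sigma^4B/4+B\le2B$. The right side of (20) is at most $B$, so (9) holds with margin $B$. Since $\dot q(0)=-B\sigma^2/2$, this confirms (a).

To prove (b), note that the supremum in (a) is the Hausdorff distance between $\mathcal V(N,a)$ and $\mathcal R$.

To prove (c), first assume that $\lambda\to\infty$. By (20), each trajectory from Lemma 1 eventually satisfies (9) with margin $\delta$. Thus, $\mathcal V(N,a)\to\mathcal K$.

Conversely, assume for contradiction that $\mathcal V(N,a)\to\mathcal K$ along a subsequence on which $\lambda\le L$. On $\mathcal V(N,a)$, (9) gives $\dot q\le a(\bar q-q)$. On the other hand, $\mathcal K$ contains $(q,\sqrt{2W(q)})$, and $\sqrt{2W(q)}/(\bar q-q)\to\infty$ as $q\uparrow\bar q$. Hence, $a\to\infty$. Since $\lambda\le L$, it follows that $N\to\infty$ and $a/N\to0$.

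Choose $(N,a)$-trajectories whose initial states converge to $(0,v_0)$, where $v_0\triangleq\sqrt{2W(0)}>0$. Since $|\ddot q|\le1+\bar u$, there exists $t_1>0$ such that eventually $\dot q\ge v_0/2$ on $[0,t_1]$. The first alternative of Proposition 2 then eventually fails, so (16) holds throughout $[0,t_1]$.

By the Arzelà–Ascoli theorem, a further subsequence converges with all derivatives on $[0,t_1]$. Its limit $q_*$ satisfies $|q_*^{(j)}|\le(CL)^j$ for all $j\ge1$. Thus, $q_*$ extends to an entire function of exponential type.

Along the chosen trajectories, $W(q)-\frac12\dot q^2$ is nonnegative on $[0,t_1]$ and, by (10), nonincreasing. Its initial value tends to zero. Therefore,
$$\tfrac12\dot q_*^2=W(q_*)=\bar u(\bar q-q_*)+\cos\bar q-\cos q_*$$
on $[0,t_1]$, and the identity extends to $\mathbb C$. It follows that $\cos q_*$ has exponential type.

Since $\sinh|\operatorname{Im}q_*|\le|\cos q_*|$, the harmonic function $\operatorname{Im}q_*$ grows at most linearly. Hence, $q_*$ is affine, and $W(q_*)$ is constant on $[0,t_1]$. However, $q_*$ is strictly increasing there and $W$ is strictly decreasing, which is a contradiction. ∎

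**Remark 1.** The trajectories constructed for Theorem 3(a) and Theorem 4 satisfy (9) with a uniform margin. By Proposition 1(b), at each finite order they are realized inside $\hat{\mathcal S}$ by the low-pass cascade $E^Nu=\hat u$ with equal gains and large $\rho$. Thus, no design with the same order and gain bound improves the pendulum's certifiable speed by more than a constant factor.

## VII. Concluding Remarks

This article shows that the relative degree of the control dynamics can limit the safe set in a way that has no counterpart in Example 1. With bounded linear gains, long chains force the constrained signals toward entire functions of exponential type. Theorem 2 and Corollary 1 give the consequences for manipulators and for the ground robot. Theorem 3 identifies the meromorphic scalar nonlinearities that are compatible with this requirement. Theorem 4 shows that, for the pendulum, the transition occurs at gains of order $N/\log^2N$.

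The results have three main limitations. First, the lower bounds show that some surrogate control keeps the cascade in $\hat{\mathcal S}$. They do not verify (4), which the closed-form control of [1] requires. The upper bounds hold regardless of (4).

Second, the constant in Proposition 2 is large and has not been optimized. Thus, Theorem 4 gives the scaling law but not useful numerical bounds at small $N$. No rate is obtained in Theorem 2 or Corollary 1.

Third, the analysis is restricted to linear class-$\mathcal K$ functions. Whether nonlinear ones tailored to the plant can prevent collapse is open. The obstruction also does not apply to methods that predict by integrating the plant, such as [11], because they do not impose (5).

## Appendix: Proofs of Lemmas 1 and 3, and a Minimum-Modulus Estimate

*Proof of Lemma 1.* We may assume that $x_0$ is in the interior of $\mathcal K$. By (10) and its analogue for $\dot q<0$, a constant braking input of magnitude slightly less than $\bar u$ stops the plant in finite time inside $(-\bar q,\bar q)$. The input $u=-F(q)$ then holds it there. By (A4), both constraints hold with a uniform margin.

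Extend this motion slightly to negative times and mollify $q$. Since $\ddot q=F(q)+u$, the input required by the mollified motion differs uniformly by $o(1)$ from the mollified input. This gives a smooth, eventually constant motion $q_*$ that starts near $x_0$ and retains a uniform margin.

The function $G_*(z)\triangleq q_*(z^2)$ on $\mathbb R$ is even, smooth, and constant outside a compact interval. Let $\varphi$ have a real, even, smooth Fourier transform that is supported in $[-1,1]$ and equals $1$ at zero. Let $G$ be the convolution of $G_*$ with $\sigma\varphi(\sigma\,\cdot)$.

Then, $G$ is a constant plus a function whose Fourier transform is smooth and supported in $[-\sigma,\sigma]$. Thus, $G\in\mathcal G(B,\sigma)$ for some $B$. As $\sigma\to\infty$, $G\to G_*$ uniformly on $\mathbb R$ together with four derivatives. By (12), $G(\sqrt t)\to q_*(t)$ uniformly on $[0,\infty)$ together with two derivatives. Taking $\sigma$ large completes the proof. ∎

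*Proof of Lemma 3.* Let $y_\nu$ be the Maclaurin polynomial of $y$ of degree $\nu$. For $|z|\le r/2$, Cauchy's estimates give
$$|y(z)-y_\nu(z)|\le2^\nu B\sum_{k>\nu}2^{-k}=B.$$
Thus, $|y_\nu|\le2B$ on $[0,r/2]$. Applying (F6) $j$ times and using $y^{(j)}(0)=y_\nu^{(j)}(0)$ yields the result. ∎

The last lemma is an elementary form of the classical minimum-modulus estimate (see [18, Ch. 3]).

**Lemma 4.** There is an absolute constant $\beta\ge1$ with the following property. Let $\Pi$ be a nonzero polynomial of degree at most $n$, where $n\ge1$, and let $r>0$. Then, there exists $r'\in[r,2r]$ such that the circle $|z|=r'$ is at distance at least $r/(4n)$ from the zeros of $\Pi$, and $|\Pi|\ge\beta^{-n}M(r,\Pi)$ on that circle.

*Proof.* By scaling, take $r=1$. Let $z_i$ be the zeros of $\Pi$, counted with multiplicity. Factoring $\Pi$ shows that for $|z|=s\in[1,2]$,
$$\log\frac{M(1,\Pi)}{|\Pi(z)|}\le H(s)\triangleq\sum_i\log\frac{2+|z_i|}{\big|s-|z_i|\big|}.$$
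Each term is nonnegative. Its integral over $[1,2]$ is a continuous function of $|z_i|$ that tends to zero at infinity, so it is at most an absolute constant $C_0$.

Hence, the set where $H>3nC_0$ has measure at most $1/3$. The set of $s$ within $1/(4n)$ of some $|z_i|$ has measure at most $1/2$. Choose $r'\in[1,2]$ outside both sets, and let $\beta\triangleq e^{3C_0}$. ∎
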